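\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vc}{\operatorname{vc}}

\title{\bfseries Learning Decision-Optimal Conformal Sets\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust optimization needs an uncertainty set that covers the outcome without making decisions needlessly cautious. Decision-aware conformal methods learn such a set from data, but their training problems are nonconvex. We show that this obstacle is inherent when one residual set serves all contexts, and that it disappears when the set may be drawn at random after the context is seen. Our method learns a budget for the probability of excluding each residual, and then selects a polyhedron for each context by linear programming. It has finite-sample coverage $1-\alpha$ without a calibration split. For bounded residuals in $\R^d$ and linear losses, it comes within $\gamma$ of the best residual set \emph{of any shape} in time $(2/\gamma)^{O(d)}$. For every $d\ge3$, a method that outputs a single residual set needs time $\exp(\gamma^{-\Omega(d)})$ under the randomized exponential time hypothesis. In each fixed dimension, a refinement of our method runs in polynomial time and has suboptimality gap $\widetilde O((\alpha n)^{-\min\{1/2,\,2/(d+1)\}})$ from $n$ samples. No valid procedure improves this rate by more than logarithmic factors.
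\end{abstract}

\section{Introduction}

Robust optimization (RO) chooses the decision with the smallest worst-case loss over an uncertainty set \cite{bental}. Conformal prediction \cite{vovk} calibrates that set to contain the outcome with probability $1-\alpha$, so that the robust value becomes a certificate for the realized loss. Sets with equal coverage can give very different certificates. This makes it natural to learn the set with the decision problem in view.

Chen, Zhou and Zhu \cite{chen} do so with a polyhedron in residual space, which is translated to the prediction in each context. They minimize the average robust loss by mixed-integer programming or a nonconvex surrogate, and then recalibrate on fresh data. Their bound on the suboptimality gap compares with the best polyhedron having a prescribed number of facets. It requires a lower bound on the score densities, and it contains an optimization error $\epsilon_{\rm opt}$ that their scalable method does not control. The underlying question is left open: \emph{can an efficient and valid procedure match the robust loss of the best residual set?}

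For a single context and a linear loss, the best set is a halfspace. One might therefore let each context choose its own halfspace of probability $1-\alpha$ under the residual law. This can destroy coverage, since a residual may tend to fall on the side that its own context discards. A common set avoids that failure, but it couples the choices of all contexts. We prove that the resulting problem is NP-hard already in three dimensions.

In this paper, we replace the common set by a weaker coupling. Each context draws its own random polyhedron, subject to one shared rule: a residual $u$ may be excluded with probability at most $b(u)$. Miscoverage is then at most $\E\,b(\epsilon)$, however the residual $\epsilon$ depends on the context. The best achievable robust loss is \emph{convex} in the budget $b$, even when the decisions are discrete. We learn $b$ in one pass over the data and obtain finite-sample coverage (Theorem~\ref{thm:valid}), global optimality in polynomial time for every fixed dimension (Theorem~\ref{thm:fast}), and the optimal statistical rate up to logarithms (Theorems~\ref{thm:rate} and~\ref{thm:lower}). Under a standard complexity hypothesis, every method that outputs a common set is exponentially slower (Theorem~\ref{thm:hard}).

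\paragraph{Related work.}
Decision-aware sets have been trained by gradient methods \cite{wang,yeh}, selected from a library of models \cite{bao}, and built from decision-based scores \cite{zhao}. Population-optimal sets are sublevel sets of the loss \cite{kiyani,wangdob}, but these characterizations use the conditional law of the outcome, which we never estimate. Recent online methods bound decision regret when the safety loss is convex or the decision parameter is scalar \cite{yehonline}. Neither holds for the choice of a shape. To our knowledge, no earlier method combines finite-sample coverage, polynomial time and a vanishing gap to the best residual set in dimension three or more. Appendix~\ref{app:related} credits the techniques that we use.

\section{Problem Setup and Preliminaries}

Let $(X,Y)\sim P$, where the context $X$ lies in an arbitrary space and $Y\in\R^d$ with $d\ge2$. A predictor $\hat f$ is fixed in advance, and $\epsilon=Y-\hat f(X)$ is the residual. We write $g_x(z,u)$ for the loss of decision $z\in\mathcal Z$ in context $x$ when the residual is $u$. The model of \cite{chen} is the case $g_x(z,u)=g(z,\hat f(x)+u)$.

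\begin{assumption}[Bounded residuals and piecewise-linear loss]\label{ass}
The residual lies in $\U=[0,1]^d$. For every $x$ and $z$, the function $g_x(z,\cdot)$ is a maximum of $k$ affine functions whose gradients have $\ell_1$ norm at most one.
\end{assumption}

Any known bounds on the residuals and gradients can be brought to this form by shifting and scaling. The dependence on $x$ and $z$ is unrestricted. The linear and quadratic-regularized objectives of \cite{chen} have $k=1$, and their two-product newsvendor has $k=4$. Assumption~\ref{ass} is in force throughout.

The robust loss of a nonempty set $C\subseteq\U$ is
\[
\cL_x(C)=\min_{z\in\mathcal Z}\ \sup_{u\in C}\ g_x(z,u).
\]
We assume that these minima are attained and measurable in $x$, and that $\cL_X(\U)$ is integrable. Distances are taken in the $\ell_\infty$ norm, so
\begin{equation}\label{eq:lip}
\cL_x(C')\le\cL_x(C)+\sup_{u\in C'}\dist(u,C)\le\cL_x(C)+1 .
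\end{equation}
For $\alpha\in(0,1/2]$, our benchmark is the best residual set of any shape:
\begin{equation}\label{eq:opt}
\OPT=\inf\bigl\{\E\,\cL_X(C):\ C\subseteq\U\text{ measurable},\ \Pp(\epsilon\in C)\ge1-\alpha\bigr\}.
\end{equation}
Taking closed convex hulls does not change $\cL_x$, so the infimum may be restricted to closed convex sets. Setting $g_x\equiv g_{x_0}$ gives the benchmark for a fixed context $x_0$.

\subsection{Preliminaries: Valid and Rigid Procedures}

A \emph{procedure} maps data $\mathcal D_n=\{(X_t,\epsilon_t)\}_{t=1}^n$, a new context $x$ and a random seed to a nonempty set $\hat C(x)\subseteq\U$. The data and the test pair are i.i.d.\ unless stated otherwise. The procedure is \emph{valid} if $\Pp\{\epsilon_{n+1}\in\hat C(X_{n+1})\}\ge1-\alpha$ for every $P$. Its suboptimality gap is
\[
\Delta=\E\bigl[\cL_{X_{n+1}}(\hat C(X_{n+1}))\mid\mathcal D_n\bigr]-\OPT .
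\]
By \eqref{eq:lip}, $\Delta\le1$. A procedure is \emph{rigid} if $\hat C(x)$ does not depend on $x$. Rigid procedures may randomize and may represent their sets in any way. The method of \cite{chen} is rigid.

A procedure \emph{reaches gap $\gamma$ in time $T(\gamma)$} if, given $\gamma\in(0,1)$, it chooses a sample size, is valid, satisfies $\E\Delta\le\gamma$ for every $P$, and takes time $T(\gamma)$ to train and to report $\cL_x(\hat C(x))$ within error $\gamma$ at a new context. We suppress polynomial factors in the bit length of the input numbers. A \emph{robust solve} computes $\cL_x(C)$ and a minimizer when $C$ is the intersection of $\U$ with $k$ halfspaces. We count it as one step.

All our lower bounds use the \emph{allocation problem}
\begin{equation}\label{eq:alloc}
\mathcal Z=\{z\in\R^d_+:\one^\top z=1\},\qquad g_x(z,u)=z^\top(u-x),\qquad x\in\R^d .
\end{equation}
This is the $d$-dimensional form of the linear task in \cite{chen}, with $\hat f(x)=-x$. Its robust solves are linear programs.

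\section{Decision-Aware Exclusion Budgets}\label{sec:method}

We first show how a budget determines a random polyhedron in each context, and then how to learn the budget. Proofs are in Appendix~\ref{app:method}.

\subsection{Randomized Polyhedral Conformal Set}

Divide $\U$ into $m^d$ closed cubic cells of side $1/m$, and let $G$ be the set of their centers. Write $[u]$ for the center of a cell containing $u$, with ties broken by a fixed rule. For $C\subseteq\U$, let $\out(C)\subseteq G$ consist of the centers of the cells that are not contained in $C$. Thus $u\in\U\setminus C$ implies $[u]\in\out(C)$.

The \emph{library} $\mathcal S$ consists of the nonempty intersections of $\U$ with $k$ halfspaces of the form
\[
\{u:a^\top u\le t\},\qquad a\in(md)^{-1}\mathbb Z^d,\quad\|a\|_1\le1,\quad t\in m^{-1}\mathbb Z\cap[-1,1].
\]
It contains $\U$. Although its members have few facets, it can imitate any set in any one context.

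\begin{lemma}[Approximation in one context]\label{lem:library}
We have $|\mathcal S|\le(11m)^{k(d+1)}$. For every $x$ and every nonempty $S\subseteq G$, some $C\in\mathcal S$ satisfies $\out(C)\subseteq G\setminus S$ and $\cL_x(C)\le\cL_x(S)+4/m$.
\end{lemma}

A \emph{budget} is a function $b:G\to[0,\infty)$. In context $x$ it defines a linear program over probability distributions $q$ on $\mathcal S$:
\begin{equation}\label{eq:lp}
\ell_x(b)=\min_q\ \sum_{C\in\mathcal S}q_C\,\cL_x(C)
\quad\text{s.t.}\quad\sum_{C:\,u\in\out(C)}q_C\le b(u),\quad u\in G .
\end{equation}
Its dual multipliers $w(u)\ge0$ measure the value of being allowed to exclude $u$. We write $w(R)=\sum_{u\in R}w(u)$.

\begin{lemma}[Convexity and duality]\label{lem:dual}
The function $\ell_x$ is convex, and $\ell_x(b)=\ell_x(\min\{1,b\})$. Every optimal dual vector $w$ vanishes where $b>1$. For every nonempty $S\subseteq G$, it satisfies
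\[
\ell_x(b)+\langle w,b\rangle\le\cL_x(S)+\min\{1,w(G\setminus S)\}+4/m .
\]
\end{lemma}

\subsection{Proposed Algorithm}

We build budgets from a \emph{dictionary} $\mathcal R$ of subsets of $G$. The \emph{point dictionary} consists of the singletons. The \emph{simplex dictionary} consists of all intersections of $G$ with $d+1$ open or closed halfspaces.

Put $N=\alpha n$ and assume $N\ge4$; otherwise we return $\U$. Define
\[
\kappa=\lfloor\sqrt N\rfloor,\qquad\alpha'=\alpha-2\kappa/n\ge0,\qquad
\mathcal E=\{2^{-i}:1\le i\le\lceil\log_2n\rceil\}.
\]

\paragraph{Step 1: Learning the Budget.}
Start with the price $\lambda_1=0$ and a weight $\beta_{R,\eta}=1/(4n|\mathcal R|)$ for each $(R,\eta)\in\mathcal R\times\mathcal E$. Write $u_t=[\epsilon_t]$. For $t=1,\dots,n$, proceed as follows.
\begin{enumerate}
\item If $\lambda_t>1$, set $b_t=0$ and go to item 3. Otherwise call round $t$ \emph{active}, and set $b_t(u)=\sum_{R,\eta}\beta_{R,\eta}\ind\{u\in R\}$.
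\item Compute an optimal dual vertex $w_t$ of \eqref{eq:lp} at $(X_t,b_t)$ by a fixed rule. Update every weight by
\[
\beta_{R,\eta}\leftarrow\beta_{R,\eta}\Bigl(1+\eta\bigl[\alpha\min\{1,w_t(R)\}-\lambda_t\ind\{u_t\in R\}\bigr]\Bigr).
\]
\item Let $e_t$ be $\min\{1,b_t(u_t)\}$ rounded up to a multiple of $1/n$. Set
\[
\lambda_{t+1}=\max\{0,\ \lambda_t+(e_t-\alpha')/\kappa\}.
\]
\end{enumerate}
Return $\hat b=\frac1n\sum_{t=1}^n\min\{1,b_t\}$.

A region gains weight when excluding it would improve the decision, and loses weight when a residual lands in it. The price adjusts the balance between these effects so that miscoverage stays below its target.

\paragraph{Step 2: Robust Decision-Making.}
At a new context $x$, solve \eqref{eq:lp} with budget $\hat b$ and draw $\hat C(x)$ from the optimal distribution. Prescribe a decision that attains $\cL_x(\hat C(x))$. For a linear loss, $\hat C(x)$ is the box $\U$ cut by one hyperplane.

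\subsection{Computational Methods}

The procedure requires only linear programs and ordinary robust solves.

\begin{prop}[Running time]\label{prop:time}
Training and one prediction use at most $(n+1)|\mathcal S|$ robust solves. The remaining work is polynomial in $n$, $|\mathcal R|$, $(2m)^{kd}$ and the bit lengths of the inputs and robust values. The simplex dictionary has at most $(m^d+1)^{(d+1)^2}$ members and can be listed in time $(2m)^{O(d^3)}$.
\end{prop}

\section{Theoretical Analysis}\label{sec:theory}

We establish coverage, bound the suboptimality gap, and then give statistical and computational lower bounds. Proofs are in Appendix~\ref{app:theory}. The symbol $c_d$ denotes a positive constant that depends only on $d$ and may change between occurrences.

\subsection{Statistical Validity without Recalibration}

\begin{theorem}[Validity]\label{thm:valid}
If $(X_1,\epsilon_1),\dots,(X_{n+1},\epsilon_{n+1})$ are exchangeable, then for every $m$ and every dictionary,
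\[
\Pp\{\epsilon_{n+1}\in\hat C(X_{n+1})\}\ge1-\alpha .
\]
\end{theorem}

No data need to be held out, because each observation tests the current budget before it helps to update that budget.

\subsection{Suboptimality Gap of the Prescribed Decision}

The analysis rests on a deterministic inequality. Define
\[
H=\log(8n|\mathcal R|),\qquad\tau=\frac HN,\qquad
\bar\lambda=\frac1n\sum_{t\text{ active}}\lambda_t,\qquad
\mu(R)=\frac1N\sum_{t\text{ active}}\lambda_t\ind\{u_t\in R\}.
\]
For $\mathcal P\subseteq\mathcal R$, let $\pen(\mathcal P)=\sum_{R\in\mathcal P}\bigl(8\sqrt{\tau\mu(R)}+4\tau\bigr)$.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
For every data sequence, every nonempty $S\subseteq G$ and every partition $\mathcal P\subseteq\mathcal R$ of $G\setminus S$,
\[
\frac1n\sum_{t=1}^n\bigl(\ell_{X_t}(b_t)-\cL_{X_t}(S)\bigr)
\le\mu(G\setminus S)-\bar\lambda+\pen(\mathcal P)+\frac4m+\frac6{\sqrt N}.
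\]
\end{lemma}

The algorithm thus competes with exponentially many sets while storing weights only for their pieces. The point dictionary already gives global optimality.

\begin{theorem}[Efficient global optimality]\label{thm:fast}
With the point dictionary, for every $P$,
\[
\E\Delta\le\frac5m+18\sqrt{\frac{m^d\log(8nm^d)}{\alpha n}} .
\]
Consequently the procedure reaches gap $\gamma$ in time $\alpha^{-O(1)}(2/\gamma)^{O(kd)}$, where the implied constants are absolute.
\end{theorem}

The simplex dictionary uses the data more efficiently. Define
\[
\psi_d(n,\alpha)=\Bigl(\frac{\log n}{\alpha n}\Bigr)^{\min\{1/2,\;2/(d+1)\}}
\times\begin{cases}\log n,&d=3,\\1,&d\ne3.\end{cases}
\]

\begin{theorem}[Optimal rate in polynomial time]\label{thm:rate}
With the simplex dictionary and $m=n$, the procedure runs in time $n^{O(d^3+kd)}$. The following hold for every $P$.
\begin{enumerate}
\item[(a)] $\E\Delta\le c_d\,\psi_d(n,\alpha)$.
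\item[(b)] With probability at least $1-\delta$, $\Delta\le c_d\,\psi_d(n,\alpha)+5\sqrt{\log(2/\delta)/(\alpha n)}$.
\item[(c)] For every $K$, if \eqref{eq:opt} is restricted to intersections of $\U$ with $K$ halfspaces, then $\E\Delta\le c_{d,K}\sqrt{\log n/(\alpha n)}$.
\end{enumerate}
\end{theorem}

Part (c) has the same dependence on $n$ as Theorem~2 of \cite{chen}. It has no optimization error or density assumption, and the algorithm need not know $K$. In parts (a) and (b), the decision problem itself supplies the regularity. Enlarging a set by $s$ costs at most $s$ in robust loss. We may therefore compare with a set that has $\mu$-mass at most $s$ within distance $s$ outside it, for every $s$.

\subsection{Statistical and Computational Lower Bounds}

\begin{theorem}[Statistical lower bound]\label{thm:lower}
Consider the allocation problem with $d\ge2$ and $\alpha n\ge1$. Every valid procedure, rigid or not, satisfies
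\[
\sup_P\ \E\Delta\ \ge\ c_d\,(\alpha n)^{-\min\{1/2,\;2/(d+1)\}} .
\]
\end{theorem}

Theorem~\ref{thm:rate} is therefore sharp in both $n$ and $\alpha$, up to powers of $\log n$. Moreover, reaching gap $\gamma$ requires at least order $\gamma^{-(d+1)/2}$ samples. For linear losses, the exponent $O(d)$ in Theorem~\ref{thm:fast} is thus optimal up to a constant factor.

\begin{theorem}[Rigid sets are intractable]\label{thm:hard}
Consider the allocation problem with a fixed $d\ge3$ and a fixed rational $\alpha\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no rigid procedure reaches gap $\gamma$ in time polynomial in $1/\gamma$.
\item[(b)] Under the randomized exponential time hypothesis, there is $c>0$, independent of $d$, such that no rigid procedure reaches gap $\gamma$ in time $\exp(O(\gamma^{-cd}))$.
\end{enumerate}
Both statements hold even when $\epsilon$ is independent of $X$.
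\end{theorem}

The hypothesis in (b) says that, for some $c'>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{c'v})$. The theorem covers polyhedral, neural and flow-based residual sets alike, provided that their robust loss can be evaluated within the stated time. In the hard instances, a common residual set must encode a vertex cover of a graph, whereas a budget may be fractional.

\section{Conclusion and Discussion}

In every fixed dimension, finite-sample coverage, a near-optimal gap and polynomial running time can be achieved together. From dimension three on, under standard complexity assumptions, this requires the set to depend on the context, even if the residual does not. The results have limitations. Residuals must be bounded, and coverage is marginal over the data and the randomization. The polynomial in Theorem~\ref{thm:rate} has high degree, and we have not tested the method empirically. It remains open whether the optimal rate can be attained in time $c_d\,n^{O(k)}$.

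\appendix

\section{Extended Related Work}\label{app:related}

A budget assigns each residual a degree of exclusion, as fuzzy prediction sets do \cite{koning}. Here the way it is realized as a random set is optimized separately in each context, which makes the objective convex. Our weight update is the Prod rule \cite{prod}, applied region by region in the manner of sleeping experts \cite{blum}. The price update follows adaptive conformal inference \cite{aci} and primal--dual methods with tightened long-term constraints \cite{mahdavi}.

The exponent $2/(d+1)$ is familiar from set estimation under regularity assumptions \cite{mammen}. Enumeration over simplices gives efficient minimax estimators in convex regression \cite{kur}. Our geometric cover adapts packings of Macbeath regions \cite{abdel} to the exterior of a convex set.

Computational gaps between proper and improper learning go back to \cite{pitt}, and \cite{gao} proves one for the volume of high-dimensional confidence sets. The idea of lifting a graph to the edges of a polytope and placing a test point at each edge appears in \cite{abam}. We adapt it to the robust loss under a coverage constraint. The high-dimensional version uses the frameproof property of Reed--Solomon codes \cite{blackburn}.

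\section{Proofs in Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:library}}

There are at most $2^d\binom{md+d}d\le(2e(m+1))^d\le(11m)^d$ normals and $2m+1$ thresholds. This gives the count.

Let $z$ attain $\cL_x(S)$, and write $g_x(z,u)=\max_{i\le k}(a_i^\top u+c_i)$. Round the entries of $a_i$ toward zero to obtain $\tilde a_i\in(md)^{-1}\mathbb Z^d$. Then $|(a_i-\tilde a_i)^\top u|\le1/m$ on $\U$. Let $S^+$ be the union of the cells centered in $S$, and let $t_i$ be $\max_{S^+}\tilde a_i^\top u$ rounded up to a multiple of $1/m$. The set $C=\{u\in\U:\tilde a_i^\top u\le t_i\text{ for all }i\}$ belongs to $\mathcal S$ and contains $S^+$. For $u\in C$,
\[
a_i^\top u\le t_i+\tfrac1m\le\max_{v\in S^+}a_i^\top v+\tfrac3m\le\max_{v\in S}a_i^\top v+\tfrac4m .
\]
Using the decision $z$ on $C$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

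The program is feasible because $\out(\U)=\emptyset$. Its value is convex in the right-hand side. The left side of each constraint is at most one, so capping $b$ at one changes nothing, and complementary slackness gives $w(u)=0$ when $b(u)>1$. Strong duality gives
\[
\ell_x(b)+\langle w,b\rangle=\min_{C\in\mathcal S}\{\cL_x(C)+w(\out(C))\}.
\]
The choice $C=\U$ bounds the right side by $\cL_x(S)+1$. The set from Lemma~\ref{lem:library} bounds it by $\cL_x(S)+4/m+w(G\setminus S)$. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

Each round, and the prediction, uses at most $|\mathcal S|$ robust solves and one linear program with $|\mathcal S|$ variables and $m^d$ budget constraints. We find $\out(C)$ by testing the corners of the cells.

The dual feasible region does not involve $b$, so the bit length of $w_t$ is polynomial and does not depend on earlier rounds. Every price lies in $[0,3/2]$ (see the next subsection) and is a multiple of $1/(n\kappa p)$, where $p$ is the denominator of $\alpha$. Each weight is therefore a product of at most $n+1$ rationals of polynomial length.

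By Sauer's lemma, halfspaces cut out at most $(m^d+1)^{d+1}$ subsets of $G$. We list them by adding the points of $G$ one at a time and testing each extension with a linear program. We then form all intersections of $d+1$ of them. \qed

\section{Proofs in Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:valid}}

The price rises by at most $1/\kappa\le1/2$ in an active round and does not rise otherwise. Hence $\lambda_t\le3/2$ for all $t$. Summing the updates gives $\sum_t(e_t-\alpha')\le\kappa\lambda_{n+1}\le2\kappa$. Thus, on every data sequence,
\begin{equation}\label{eq:spent}
\sum_{t=1}^ne_t\le\alpha n .
\end{equation}
Condition on all $n+1$ pairs. By \eqref{eq:lp}, the drawn set misses $\epsilon_{n+1}$ with probability at most $\hat b([\epsilon_{n+1}])$. Since $b_t$ depends only on the first $t-1$ pairs, exchanging pairs $t$ and $n+1$ gives
\[
\E\min\{1,b_t([\epsilon_{n+1}])\}=\E\min\{1,b_t(u_t)\}\le\E e_t .
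\]
Average over $t$ and apply \eqref{eq:spent}. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

Write $\sum'$ for a sum over active rounds. Put $a_{t,R}=\alpha\min\{1,w_t(R)\}$ and $c_{t,R}=\lambda_t\ind\{u_t\in R\}$. Both lie in $[0,1]$ in active rounds, so the weights stay positive.

\paragraph{The price.}
By \eqref{eq:spent}, $\sum_t(e_t-\alpha')^2\le2N$. Squaring the price update and summing gives
\[
0\le\lambda_{n+1}^2\le\frac2\kappa\sum_t\lambda_t(e_t-\alpha')+\frac{2N}{\kappa^2}.
\]
Since $\frac23\sqrt N\le\kappa\le\sqrt N$ and $\lambda_t\le3/2$, it follows that
\begin{equation}\label{eq:price}
\sum_t\lambda_t(\alpha-e_t)\le N/\kappa+3\kappa\le\tfrac92\sqrt N .
\end{equation}

\paragraph{The total weight.}
The positive quantity $\sum_{R,\eta}\beta_{R,\eta}/\eta$ starts at most at one, because $\sum_{\eta\in\mathcal E}1/\eta\le4n$. In an active round it changes by
\[
\sum_{R,\eta}\beta_{R,\eta}(a_{t,R}-c_{t,R})\le\alpha\langle w_t,b_t\rangle-\lambda_tb_t(u_t).
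\]
Also $\sum'\lambda_tb_t(u_t)\ge\sum_t\lambda_te_t-1$, by the rounding rule and because $e_t=0$ in inactive rounds. Together with \eqref{eq:price}, these facts yield
\begin{equation}\label{eq:total}
\alpha{\sum}'\langle w_t,b_t\rangle\ge\sum_t\lambda_te_t-2\ge\alpha\sum_t\lambda_t-6\sqrt N .
\end{equation}

\paragraph{A single region.}
If $\beta_{R,\eta}>1$ in an active round, then $b_t>1$ on $R$. Lemma~\ref{lem:dual} gives $w_t(R)=0$, so this weight does not increase. All weights therefore remain at most two.

Let $A_R=\sum'a_{t,R}$ and $B_R=\sum'c_{t,R}=N\mu(R)$. We use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $(a-c)^2\le a+c$ for $a,c\in[0,1]$. Comparing the final weight with the initial one gives
\[
H\ge\eta(A_R-B_R)-\eta^2(A_R+B_R)=\eta(1-\eta)(A_R-B_R)-2\eta^2B_R .
\]
Hence $A_R-B_R\le4\eta B_R+2H/\eta$ for every $\eta\in\mathcal E$. If $B_R\le4H$, take $\eta=1/2$. Otherwise take $\eta\in\mathcal E$ with $\eta\le\sqrt{H/B_R}\le2\eta$, which exists because $B_R\le n$ and $H\ge1$. In both cases,
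\begin{equation}\label{eq:region}
A_R/N\le\mu(R)+8\sqrt{\tau\mu(R)}+4\tau .
\end{equation}

\paragraph{Combining the bounds.}
In an active round, Lemma~\ref{lem:dual} and the subadditivity of $\min\{1,\cdot\}$ give
\[
\ell_{X_t}(b_t)-\cL_{X_t}(S)\le\frac1\alpha\sum_{R\in\mathcal P}a_{t,R}-\langle w_t,b_t\rangle+\frac4m .
\]
In an inactive round, the left side is at most $1\le\lambda_t$. Sum over all rounds and apply \eqref{eq:total}. The prices of the inactive rounds cancel, and we obtain
\[
\sum_t\bigl(\ell_{X_t}(b_t)-\cL_{X_t}(S)\bigr)\le\frac1\alpha\sum_{R\in\mathcal P}A_R-n\bar\lambda+\frac{4n}m+\frac{6\sqrt N}\alpha .
\]
Divide by $n$ and use \eqref{eq:region}. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

We first derive a bound that holds for any dictionary. Fix a closed convex set $C$ that is feasible in \eqref{eq:opt}, and let $C_0=\{u\in\U:\dist(u,C)\le1/m\}$. Then $C_0\cap G\ne\emptyset$, and $\epsilon_t\in C$ implies $u_t\in C_0$. Define
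\begin{align*}
\xi&=\frac1N{\sum}'\lambda_t\bigl(\ind\{\epsilon_t\notin C\}-\Pp(\epsilon\notin C)\bigr),\\
\xi'&=\frac1n\sum_t\Bigl(\E_X[\ell_X(b_t)-\cL_X(C)]-[\ell_{X_t}(b_t)-\cL_{X_t}(C)]\Bigr),
\end{align*}
where $\E_X$ averages over a fresh context. Both are sums of martingale differences and have mean zero. Moreover, $\mu(G\setminus C_0)\le\bar\lambda+\xi$.

Let $S\subseteq G$ be nonempty, with all its points within distance $s$ of $C_0$, and let $\mathcal P\subseteq\mathcal R$ partition $G\setminus S$. All three of $S$, $s$ and $\mathcal P$ may depend on the data. Lemma~\ref{lem:dual} gives $\ell_x(\hat b)\le\frac1n\sum_t\ell_x(b_t)$. By Lemma~\ref{lem:oracle} and \eqref{eq:lip},
\begin{equation}\label{eq:master}
\begin{aligned}
\E_X\ell_X(\hat b)-\E\cL_X(C)\le{}&s+\mu(G\setminus S)-\mu(G\setminus C_0)+\pen(\mathcal P)\\
&+5/m+6/\sqrt N+\xi+\xi' .
\end{aligned}
\end{equation}
Note that $\Delta=\E_X\ell_X(\hat b)-\OPT$.

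Now take $S=C_0\cap G$, $s=0$ and a deterministic partition $\mathcal P$. Since $\E\mu(G\setminus C_0)\le\E\bar\lambda\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fixedpart}
\E\pen(\mathcal P)\le8\sqrt{\tau|\mathcal P|}+4\tau|\mathcal P| .
\end{equation}
For the point dictionary, $|\mathcal P|\le m^d$. We may assume $\tau m^d\le1$, since $\Delta\le1$. Taking expectations in \eqref{eq:master} and letting $\E\cL_X(C)$ tend to $\OPT$ proves the stated bound.

The choices $m=\lceil10/\gamma\rceil$ and $n=\alpha^{-1}\log(2/\alpha)(2/\gamma)^{O(d)}$ make this bound at most $\gamma$. Proposition~\ref{prop:time} gives the running time. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Here $\mathcal R$ is the simplex dictionary. We need two geometric lemmas.

\begin{lemma}\label{lem:arr}
If a bounded set $A$ is a Boolean combination of $p$ halfspaces, then $A\cap G$ is a disjoint union of at most $c_{d,p}$ members of $\mathcal R$.
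\end{lemma}

\begin{proof}
The set $A$ is a union of bounded, relatively open faces of a hyperplane arrangement. Barycentric subdivision partitions it into at most $c_{d,p}$ relatively open simplices. Extend one of them, of dimension $j$, to a $d$-simplex with barycentric coordinates $\chi_0,\dots,\chi_d$, listing its own vertices first. On the finite set $G$, for large $L$, it coincides with the solution set of the $d+1$ inequalities
\[
\chi_0>L\sum_{i>j}\chi_i,\qquad\chi_i>0\quad(1\le i\le j),\qquad\chi_i\ge0\quad(i>j).\qedhere
\]
\end{proof}

\begin{lemma}[Covering the exterior of a convex set]\label{lem:cover}
Let $D\subseteq\U$ be nonempty, closed and convex, let $\rho=\dist(\cdot,D)$, and let $J\ge1$. There are families $\mathcal P_0,\dots,\mathcal P_{J-1}\subseteq\mathcal R$ whose members are all pairwise disjoint and together cover $\{u\in G:\rho(u)>2^{-J}\}$. Each member of $\mathcal P_j$ lies in $\{0<\rho\le2^{1-j}\}$, and $|\mathcal P_j|\le c_d2^{j(d-1)/2}$.
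\end{lemma}

\begin{proof}
\emph{Local neighborhoods.} The function $\rho$ is convex on $\R^d$. For $u\notin D$, define the symmetric convex body
\[
M(u)=\{v:\rho(u+v)\le2\rho(u)\text{ and }\rho(u-v)\le2\rho(u)\}.
\]
If $v\in tM(u)$ with $0\le t\le1$, then convexity gives $\rho(u\pm v)\le(1+t)\rho(u)$. Since $\rho(u+v)+\rho(u-v)\ge2\rho(u)$, we get
\begin{equation}\label{eq:slow}
(1-t)\rho(u)\le\rho(u+v)\le(1+t)\rho(u).
\end{equation}
Suppose $u'\in u+\frac16M(u)$. For $v\in\frac12M(u)$, \eqref{eq:slow} gives $\rho(u'\pm v)\le\frac53\rho(u)\le2\rho(u')$. Hence $M(u)\subseteq2M(u')$. If moreover $u'\in u+\frac1{12}M(u)$, then $u\in u'+\frac16M(u')$, and so $M(u')\subseteq2M(u)$ as well. Passing through a common point shows that
\begin{equation}\label{eq:compare}
\bigl(u+\tfrac1{12}M(u)\bigr)\cap\bigl(u'+\tfrac1{12}M(u')\bigr)\ne\emptyset
\quad\Longrightarrow\quad\tfrac14M(u)\subseteq M(u')\subseteq4M(u).
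\end{equation}

\emph{A cover with bounded overlap.} Let $\sigma=1/(60d)$. Choose a maximal subset $\{p_i\}$ of $\{u\in G:\rho(u)>2^{-J}\}$ for which the sets $p_i+\sigma M_i$ are disjoint, where $M_i=M(p_i)$. By Auerbach's lemma, there is a parallelepiped $Q_i$ with
\[
p_i+\tfrac1{12d}M_i\subseteq Q_i\subseteq p_i+\tfrac1{12}M_i .
\]
By maximality and \eqref{eq:compare}, every $u\in G$ with $\rho(u)>2^{-J}$ lies in some $p_i+5\sigma M_i\subseteq Q_i$.

If $Q_l$ meets $Q_i$, then \eqref{eq:compare} shows that $p_l+\sigma M_l$ lies in $p_i+M_i$ and has volume at least $(\sigma/4)^d\operatorname{vol}(M_i)$. So $Q_i$ meets at most $(4/\sigma)^d$ of the parallelepipeds. By Lemma~\ref{lem:arr}, the set $G\cap(Q_i\setminus\bigcup_{l<i}Q_l)$ splits into at most $c_d$ members of $\mathcal R$. Put these in $\mathcal P_j$ when $2^{-j-1}<\rho(p_i)\le2^{-j}$. By \eqref{eq:slow}, they lie in $\{0<\rho\le2^{1-j}\}$.

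\emph{Counting the centers.} Fix $j$. Let $s=2^{-j}$, $D'=\{\rho\le4s\}$ and $\Omega=\{0<\rho\le2s\}$. Enlarging $D$ one coordinate at a time shows that $\operatorname{vol}(\Omega)\le4d\,5^{d-1}s$.

The convex body $D'$ has a $\nu$-self-concordant barrier $F$ with $\nu=O(d)$ \cite[Chapter 2]{nn}. Its Hessian is positive definite. Writing $\|v\|_u^2=v^\top\nabla^2F(u)v$ at an interior point $u$, we use two standard properties from the same source:
\begin{enumerate}
\item[(i)] If $\|v\|_u<1$, then $u+v\in\operatorname{int}D'$ and $\nabla^2F(u+v)\succeq(1-\|v\|_u)^2\nabla^2F(u)$.
\item[(ii)] If $u+v\in D'$, then $\nabla F(u)^\top v\le\nu$.
\end{enumerate}
For $u\in\Omega$ we have $u+[-2s,2s]^d\subseteq D'$, so (ii) gives $\|\nabla F(u)\|_1\le\nu/(2s)$. The map $\nabla F$ is injective. The Cauchy--Schwarz inequality and a change of variables give
\[
\int_\Omega\sqrt{\det\nabla^2F}\le\sqrt{\operatorname{vol}(\Omega)\operatorname{vol}(\nabla F(\Omega))}\le c_d\,s^{-(d-1)/2}.
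\]
For a center with $s/2<\rho(p_i)\le s$, let $W_i=\{v:\|v\|_{p_i}<1\}$. By (i), $\rho(p_i\pm v)\le8\rho(p_i)$ for $v\in W_i$. Convexity then gives $\frac17W_i\subseteq M_i$. The ellipsoids $p_i+\frac\sigma7W_i$ are therefore disjoint subsets of $\Omega$. By (i), each contributes to the integral at least $(\sigma/7)^d(1-\sigma/7)^d$ times the volume of the Euclidean unit ball. Hence there are at most $c_ds^{-(d-1)/2}$ such centers.
\end{proof}

\paragraph{Parts (a) and (b).}
Proposition~\ref{prop:time} gives the running time and the bound $H\le c_d\log n$. We may assume $\tau<1$, since $\Delta\le1$. Fix a feasible closed convex set $C$ with $\E\cL_X(C)\le\OPT+1/n$, and define $C_0$ as before.

For $r\ge0$, let $C_r=\{u\in\U:\dist(u,C_0)\le r\}$. Choose $r\ge0$ to minimize $r+\mu(G\setminus C_r)$. A minimizer exists because the second term is a nonincreasing, right-continuous step function. Put $D=C_r$ and $\rho=\dist(\cdot,D)$. Comparing $r$ with $0$ and with $r+s$ gives
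\begin{equation}\label{eq:selfreg}
r+\mu(G\setminus D)\le\mu(G\setminus C_0),\qquad\mu\{0<\rho\le s\}\le s\quad\text{for all }s>0 .
\end{equation}

Apply Lemma~\ref{lem:cover} with $J=\lceil\frac2{d+1}\log_2(1/\tau)\rceil$. Let $\mathcal P=\bigcup_j\mathcal P_j$, and let $S$ be the part of $G$ that $\mathcal P$ does not cover. Then $S\supseteq D\cap G\ne\emptyset$, and every point of $S$ is within $r+2^{-J}$ of $C_0$. By \eqref{eq:selfreg},
\[
\sum_{R\in\mathcal P_j}\sqrt{\mu(R)}\le\sqrt{|\mathcal P_j|\,2^{1-j}}\le c_d2^{j(d-3)/4}.
\]
Substituting this and the first part of \eqref{eq:selfreg} into \eqref{eq:master} yields
\[
\Delta\le2^{-J}+c_d\sum_{j=0}^{J-1}\Bigl(\sqrt\tau\,2^{j(d-3)/4}+\tau\,2^{j(d-1)/2}\Bigr)+\frac6n+\frac6{\sqrt N}+\xi+\xi' .
\]
Both $2^{-J}$ and $\tau\sum_j2^{j(d-1)/2}$ are at most $c_d\tau^{2/(d+1)}$. The term $\sqrt\tau\sum_j2^{j(d-3)/4}$ is at most $c_d\sqrt\tau$ for $d=2$, equals $J\sqrt\tau$ for $d=3$, and is at most $c_d\tau^{2/(d+1)}$ for $d\ge4$. Since $J=O(\log n)$, we conclude that
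\[
\Delta\le c_d\,\psi_d(n,\alpha)+\xi+\xi' .
\]
Taking expectations proves (a).

For (b), put $L=\log(2/\delta)$. We may assume $L\le N$. The increments of $N\xi$ are bounded by one, and their conditional variances sum to at most $N$. Freedman's inequality gives $N\xi\le\sqrt{2NL}+2L/3$ with probability at least $1-\delta/2$. The increments of $n\xi'$ are bounded by two, so Azuma's inequality gives $\xi'\le\sqrt{8L/n}\le2\sqrt{L/N}$ with the same probability. On both events, $\xi+\xi'\le5\sqrt{L/N}$.

\paragraph{Part (c).}
If $C$ is the intersection of $\U$ with $K$ halfspaces, then $C_0$ is a polytope with at most $c_{d,K}$ facets. Lemma~\ref{lem:arr}, applied to $\U\setminus C_0$, partitions $G\setminus C_0$ into at most $c_{d,K}$ members of $\mathcal R$. Now use \eqref{eq:master} and \eqref{eq:fixedpart}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first record some facts about \eqref{eq:alloc} that both lower bounds use. For $x\in[0,1/8]^d$ and nonempty $C\subseteq\U$,
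\begin{equation}\label{eq:facts}
\cL_x(C)\ge-\tfrac18,\qquad
\cL_x(C)\ge\tfrac78\ \text{ if }\one\in C,\qquad
\cL_x(C)\ge t\ \text{ if }x+t\one\in\operatorname{conv}C .
\end{equation}
For $a,v\in\R^{d-1}$ and $y\in\R$, define the following vectors in $\R^d$:
\[
\phi(v,y)=\Bigl(v,-\sum\nolimits_iv_i\Bigr)+\bigl(\tfrac1{16}-y\bigr)\one,\qquad
z(a)=(a,0)+\frac{1-\sum_ia_i}d\,\one .
\]
Then $\phi(v,y)\in[0,1/8]^d$ when $\|v\|_1+|y|\le1/16$, and $z(a)\in\mathcal Z$ when $\|a\|_1\le1/(2d)$. Moreover,
\begin{equation}\label{eq:pair}
z(a)^\top\phi(v,y)=\tfrac1{16}+a^\top v-y .
\end{equation}

\paragraph{The distributions.}
Let $r_0=1/(32d^2)$, $0<h\le r_0^2$ and $0<\theta\le1/2$. Choose distinct points $v_1,\dots,v_{2I}$ in $\sqrt h\,\mathbb Z^{d-1}\cap[0,r_0]^{d-1}$ with
\[
I\ge\max\bigl\{1,\tfrac13(r_0/\sqrt h)^{d-1}\bigr\}.
\]
Put $x_j=\phi(v_j,\|v_j\|_2^2)$ and $z_j=z(2v_j)$. By \eqref{eq:pair}, $z_j^\top(x_l-x_j)=-\|v_l-v_j\|_2^2\le-h$ for $l\ne j$.

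For $\omega\in\{\pm1\}^I$, set $\sigma_{2i-1}=\omega_i$ and $\sigma_{2i}=-\omega_i$. Under $P_\omega$, the context is uniform on $\{x_j\}$. Given $X=x_j$, the residual is
\[
\epsilon=\begin{cases}
\one&\text{with probability }\pi=\alpha-\alpha h(1-\theta),\\
x_j+h\one&\text{with probability }p_j=2\alpha h(1+\theta\sigma_j),\\
x_j&\text{otherwise.}
\end{cases}
\]
The set $\{x_j:j\le2I\}\cup\{x_j+h\one:\sigma_j=1\}$ has miscoverage at most $\pi+\alpha h(1-\theta)=\alpha$. Using the decision $z_j$, its robust loss at $x_j$ is at most $h$ if $\sigma_j=1$ and at most $0$ otherwise. Hence $\OPT\le h/2$.

\paragraph{Any valid procedure.}
For every nonempty $C\subseteq\U$,
\[
\cL_{x_j}(C)+\frac{P_\omega(\epsilon\notin C\mid x_j)-\pi}{2\alpha}\ge h+h\theta\sigma_j\ind\{x_j+h\one\notin C\}.
\]
Indeed, if $\one\in C$ or $x_j\notin C$, then \eqref{eq:facts} makes the left side at least $1/4$. In the remaining case, it is at least $h$ when $x_j+h\one\in C$, and at least $p_j/(2\alpha)$ otherwise.

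Apply this inequality to $\hat C(x_j)$, average over $j$, and use validity. With
\[
T_i=\ind\{x_{2i-1}+h\one\notin\hat C(x_{2i-1})\}-\ind\{x_{2i}+h\one\notin\hat C(x_{2i})\},
\]
we obtain
\[
\E_\omega\Delta\ge\frac{h\theta}2\Bigl(1+\frac1I\sum_{i=1}^I\omega_i\E_\omega T_i\Bigr).
\]
Flipping $\omega_i$ affects two contexts of total probability $1/I$. In each of them, the conditional $\chi^2$ divergence is at most $(4\alpha h\theta)^2\cdot2/(\alpha h)=32\alpha h\theta^2$. The Kullback--Leibler divergence between the two sample laws is thus at most $32Nh\theta^2/I$.

If $64Nh\theta^2\le I$, Pinsker's inequality bounds their total variation distance by $1/2$. Since $|T_i|\le1$, the average of $\omega_i\E_\omega T_i$ over $\omega$ is then at least $-1/2$. So some $\omega$ has $\E_\omega\Delta\ge h\theta/4$.

The condition holds for $h=r_0^2$ and $\theta=1/(8\sqrt N)$. It also holds for $\theta=1/2$ and $h=c_dN^{-2/(d+1)}$ with $c_d$ small. These choices give the two exponents. \qed

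\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\Gamma=(V,E)$ be a graph without isolated vertices, and let $\vc(\Gamma)$ be the size of its smallest vertex cover. A \emph{lifting of size $B$}, where $B$ is a positive integer, consists of distinct points $v_i\in\mathbb Z^{d-1}$ and heights $y_i\in\mathbb Z$ for $i\in V$, and an affine function $A_e(v)=a_e^\top v+c_e$ for each edge $e$. We require $\|v_i\|_1,|y_i|,\|a_e\|_1\le B$ and
\[
y_l-A_e(v_l)=0\quad\text{for }l\in e,\qquad y_l-A_e(v_l)\ge1\quad\text{for }l\notin e .
\]
Padding with zeros turns a lifting into one in any higher dimension.

\begin{lemma}[Reduction]\label{lem:red}
Given a lifting of size $B$ and an integer $0\le s\le|V|$, put $h=1/(5120\,d^2B^3)$. One can construct in polynomial time a finitely supported rational law $P$, with $\epsilon$ independent of $X$, such that:
\begin{enumerate}
\item[(i)] if $\vc(\Gamma)\le s$, then $\OPT\le0$;
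\item[(ii)] every valid rigid procedure has expected robust loss at least $h(\vc(\Gamma)-s)/|E|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=1/(32dB)$ and $\theta=1/(5B)$, so that $h=\zeta^2\theta$. Define
\[
u_i=\phi(\zeta v_i,\zeta^2y_i),\qquad x_e=\tfrac12(u_i+u_j)-h\one\quad\text{for }e=\{i,j\}.
\]
These points lie in $[0,1/8]^d$. Let $X$ be uniform on $\{x_e\}$, and put $p=2\alpha h/|E|$. Independently of $X$, the residual equals each $u_i$ with probability $p$ and equals $\one$ with probability $\alpha-sp$. The remaining mass $\varrho$ is spread equally over the points $x_e$. Since $|V|p\le4\alpha h$, these probabilities are nonnegative and $\varrho\ge1/4$.

(i) Let $T$ be a vertex cover with $|T|\le s$. The set $C=\{u_l:l\notin T\}\cup\{x_e:e\in E\}$ has miscoverage at most $\alpha$. Fix an edge $e=\{i,j\}$ with $i\in T$. Choose a coordinate $q$ in which $v_i$ and $v_j$ differ. Obtain $a$ from $a_e$ by adding $2\theta/(v_{iq}-v_{jq})$ to coordinate $q$. Define
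\[
\Phi_l=(a^\top v_l-y_l)-\tfrac12\sum_{l'\in e}(a^\top v_{l'}-y_{l'}).
\]
Then $\Phi_i=\theta$ and $\Phi_j=-\theta$, while $\Phi_l\le-1+4B\theta\le-\theta$ for $l\notin e$. By \eqref{eq:pair}, the decision $z=z(\zeta a)\in\mathcal Z$ satisfies
\[
z^\top(u_l-x_e)=\zeta^2\Phi_l+h\le0\quad(l\ne i),\qquad
z^\top(x_{e'}-x_e)=\tfrac12\zeta^2\sum_{l\in e'}\Phi_l\le0\quad(e'\in E).
\]
Hence $\cL_{x_e}(C)\le0$ for every $e$.

(ii) For a nonempty set $C$, let
\[
\Lambda(C)=\E\cL_X(C)+\frac{\Pp(\epsilon\notin C)-\alpha}{2\alpha}.
\]
The output of a rigid procedure is independent of the test pair. If the procedure is valid, its expected robust loss is therefore at least $\inf_C\Lambda(C)$.

If $\one\in C$, then \eqref{eq:facts} gives $\Lambda(C)\ge3/8$, which exceeds the claimed bound. Otherwise put $T=\{i:u_i\notin C\}$. Then
\[
|E|\,\Lambda(C)=h(|T|-s)+\sum_{e\in E}\Bigl[\cL_{x_e}(C)+\frac\varrho{2\alpha}\ind\{x_e\notin C\}\Bigr].
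\]
By \eqref{eq:facts}, each bracket is nonnegative. It is at least $h$ when $e$ has no endpoint in $T$, because then $x_e+h\one\in\operatorname{conv}C$. Adding one endpoint of each such edge to $T$ gives a vertex cover. Thus $|E|\Lambda(C)\ge h(\vc(\Gamma)-s)$.
\end{proof}

A rigid procedure can now distinguish $\vc(\Gamma)\le s$ from $\vc(\Gamma)\ge s+t$, where $0<t\le|E|$. Run it on samples from $P$ with $\gamma=ht/(5|E|)$, and record the robust value that it reports at a fresh context. This bounded variable has mean at most $2\gamma$ in the first case and at least $4\gamma$ in the second. So $O(\gamma^{-2})$ independent runs decide between the cases with bounded error. Sampling from $P$ can be simulated with negligible error. It remains to construct liftings.

\paragraph{Part (a).}
Vertex cover is NP-hard on planar graphs of maximum degree three \cite{gj}. Such a graph can be drawn in polynomial time on an integer grid of polynomial size, with its edges as internally disjoint grid paths \cite{tt}. Scale the drawing by two, and place a vertex at every point of $2\mathbb Z^2$ on these paths. If a path now has an even number of edges, insert one more vertex at the midpoint of one of them.

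Each original edge has been subdivided an even number of times. Subdividing an edge twice raises the vertex cover number by exactly one. Vertex cover is therefore NP-hard on the resulting graphs.

Every edge $\{i,j\}$ is now an axis-parallel segment of length one or two, and the closed disc with this segment as diameter contains no other vertex. For length one, the disc contains no other integer point. For length two, its other integer points are the unused midpoint and two points with both coordinates odd. Hence the integer $(v_l-v_i)^\top(v_l-v_j)$ is at least one for $l\notin\{i,j\}$. The choices
\[
y_l=\|v_l\|_2^2,\qquad A_{\{i,j\}}(v)=(v_i+v_j)^\top v-v_i^\top v_j
\]
give a lifting of polynomial size for $d=3$. Taking $t=1$ makes $1/\gamma$ polynomial in the size of the graph. This proves (a). It also proves (b) for $d=3$, once $c$ is small enough.

\paragraph{Part (b).}
There is a constant $\eta_0>0$ for which it is NP-hard to distinguish $\vc(\Gamma)\le s$ from $\vc(\Gamma)\ge s+\eta_0|E|$ \cite{py,almss}. Under the randomized exponential time hypothesis, this problem therefore has no bounded-error algorithm with running time $\exp(O(|V|^{c_0}))$, for some $c_0>0$.

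Let $d\ge4$ and $r=\lfloor(d-1)/3\rfloor\ge d/6$. Choose a prime $L\ge\max\{r,|V|^{2/r}\}$ with $L\le c_d|V|^{2/r}$. Assign to the vertices distinct polynomials over $\mathbb F_L$ of degree less than $r/2$; there are at least $L^{r/2}\ge|V|$ of these. Evaluating them at $r$ fixed points gives words $\omega_i\in\{0,\dots,L-1\}^r$. Any two words agree in fewer than $r/2$ positions. Put
\[
v_i=(\omega_{iq},\omega_{iq}^2,\omega_{iq}^3)_{q\le r}\in\mathbb Z^{3r},\qquad y_i=\sum_{q\le r}\omega_{iq}^4 .
\]
For $e=\{i,j\}$, define the affine function $A_e$ by expanding the identity
\[
y_l-A_e(v_l)=\sum_{q\le r}(\omega_{lq}-\omega_{iq})^2(\omega_{lq}-\omega_{jq})^2 .
\]
The right side vanishes for $l\in e$. For $l\notin e$ it is at least one, because $\omega_l$ differs from both $\omega_i$ and $\omega_j$ in some position. We have thus obtained a lifting of size $B=3rL^4$.

With $t=\eta_0|E|$, we get $1/\gamma\le c_dL^{12}\le c_d|V|^{144/d}$. A rigid procedure with running time $\exp(O(\gamma^{-cd}))$ would solve the gap problem in time $\exp(O(|V|^{144c}))$. This is impossible when $c\le c_0/144$. \qed

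\end{document}
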